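\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PR}{\mathcal{P}_{\mathrm{R}}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{A primal proof of exactness for the relaxed gradostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Taylor and Rapaport's theorem that the growth constraint of a steady state gradostat can be relaxed to an inequality without changing the optimal solutions. Starting from a point where the inequality is slack, we convert as much substrate to biomass as the constraints permit. This makes the inequality bind in every tank and raises the objective. The proof uses neither duality nor matrix inverses. It also does without the original concavity and derivative conditions on the kinetics, and so applies directly to Monod and Contois growth.
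\end{abstract}

\end{frontmatter}

\section{Introduction}

A gradostat is a network of well-mixed tanks that exchange material through flow and diffusion. Microbes in the tanks consume a substrate and release biogas. Maximizing the biogas at steady state is a nonconvex problem, because the production in each tank must equal a nonlinear function of the concentrations there.

Taylor and Rapaport~\cite{TR} replaced this equation with an inequality, which for some growth rates yields a second-order cone program. Their main result, Theorem~1 of~\cite{TR}, says when this relaxation is exact. Its proof first shows that all concentrations are positive, then constructs a Slater point, and then solves the Karush-Kuhn-Tucker (KKT) conditions for the multipliers. The multipliers are shown to be positive using theorems on the inverses of $M$-matrices. We replace all four stages with one direct construction. Our contributions are as follows.
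\begin{itemize}
\item In Section~\ref{relax}, we prove the theorem from the signs of the flows and two elementary facts: a continuous function attains its maximum on a compact set, and a concave function lies below its tangents.
\item In Sections~\ref{growth} and~\ref{ext}, we record what the same proof gives at no extra cost. It covers Contois and Monod growth, as well as limits on the substrate in the effluent. These cases lie outside the hypotheses of the original theorem.
\end{itemize}

The only other proof that we know is due to Taylor, Rapaport, and Dochain~\cite{TRD}. They treat bioprocesses with several reactions, and recover the theorem from a more general formula for the multipliers (Theorem~2 and Section~5.1 of the arXiv version). That route also requires strong duality and the signs of an inverse matrix.

The ideas that we combine are classical. The closest precedent is the least element theory of Cottle and Veinott~\cite{CV} and Tamir~\cite{Tamir}, in which a sign condition off the diagonal forces an extremal feasible point to solve a complementarity problem. Consolini, Laurini, and Locatelli~\cite{CLL} use the same principle to maximize a strictly increasing function under monotone constraints. Proving exactness by improving any slack solution is a familiar strategy in optimal power flow; see Gan, Li, Topcu, and Low~\cite{GLTL}. Our perturbation preserves the usual weighted sum of biomass and substrate~\cite{SW}, which~\cite{TR} also uses to discuss equilibria. The last step of our proof is the standard argument for a discrete strong maximum principle. What we add is the observation that the relaxed gradostat has the required sign structure whatever the shape of the kinetics.

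Section~\ref{setup} fixes the model, and Section~\ref{relax} contains the proof. Sections~\ref{growth} and~\ref{ext} give its consequences, and Section~\ref{examples} illustrates the hypotheses.

\section{Setup}\label{setup}

\subsection{Definitions}

We keep the notation of~\cite{TR}. The tanks are indexed by $\mathcal{N}=\{1,\dots,n\}$, and their volumes form the positive diagonal matrix $V$. Tank $i$ holds substrate and biomass at concentrations $S_i$ and $X_i$. Water enters it from outside at rate $Q_i^{\mathrm{in}}$, carrying concentrations $S_i^{\mathrm{in}}$ and $X_i^{\mathrm{in}}$, and leaves for the outside at rate $Q_i^{\mathrm{out}}$. The flow from $i$ to $j$ is $Q_{ij}$, and the diffusion between them is $\tilde d_{ij}=\tilde d_{ji}$. All of these quantities are nonnegative, and water is conserved in each tank. Biomass is produced in tank $i$ at rate $r(S_i,X_i)$ with yield $y>0$. The function $r$ is called the kinetics. Inequalities between vectors, including strict ones, hold in every entry.

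Set $C=\mathrm{diag}[Q_i^{\mathrm{in}}]$. Define the matrices $M$ and $L$ by $M_{ij}=Q_{ji}$ and $L_{ij}=\tilde d_{ij}$ for $i\neq j$, and
\[
M_{ii}=-Q_i^{\mathrm{out}}-\sum_{k\neq i}Q_{ik},\qquad L_{ii}=-\sum_{k\neq i}\tilde d_{ik}.
\]
We abbreviate $A=-V^{-1}(M+L)$. Then
\[
A^{\top}=-\left(M^{\top}+L\right)V^{-1},\qquad A_{ij}\leq0\quad\text{for } i\neq j.
\]

A matrix $B$ is irreducible if, for every nonempty proper subset $\mathcal{I}$ of $\mathcal{N}$, there are $i\in\mathcal{I}$ and $j\notin\mathcal{I}$ with $B_{ij}\neq0$. If $M$ is irreducible, then so is $A$.

\subsection{Problem statement}

As in Theorem~1 of~\cite{TR}, the flows, diffusions, and inflow concentrations are fixed, and the variables are $S,X,T\in\mathbb{R}^n$. The steady state problem is
\begin{subequations}
\begin{align}
\PP:\quad\max\quad&\F(T)\\
\text{such that}\quad&T_i=r(S_i,X_i),\quad i\in\mathcal{N}\label{eq}\\
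&\frac{1}{y}VT=(M+L)S+CS^{\mathrm{in}}\label{sub}\\
&-VT=(M+L)X+CX^{\mathrm{in}}\label{bio}\\
&S\geq0,\quad X\geq0.\label{pos}
\end{align}
\end{subequations}
We have written out (\ref{pos}), which is implicit in~\cite{TR}.

\section{Relaxation of the growth constraint}\label{relax}

The relaxation $\PR$ is obtained from $\PP$ by weakening (\ref{eq}) to
\begin{equation}
T_i\leq r(S_i,X_i),\quad i\in\mathcal{N}.\label{ineq}
\end{equation}
It is exact if it has the same optimal solutions as $\PP$.

\begin{assumption}\label{kin}
The kinetics $r(s,x)$ are continuous and nonnegative for $s,x\geq0$, and $r(0,x)=0$, i.e., nothing grows without substrate.
\end{assumption}

The following theorem has weaker hypotheses than Theorem~1 of~\cite{TR}, as we verify after the proof.

\begin{theorem}\label{main}
Let Assumption~\ref{kin} hold, and let $\F$ be concave and differentiable. Suppose that
\begin{itemize}
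\item[(a)] $A$ is irreducible and, for each $T\geq0$, the vector $A^{\top}\nabla\F(T)$ is nonnegative and nonzero; or
\item[(b)] $A^{\top}\nabla\F(T)>0$ for each $T\geq0$.
\end{itemize}
Then any point that is feasible for $\PR$ but not for $\PP$ has a strictly smaller objective than some feasible point of $\PP$. In particular, $\PR$ is exact.
\end{theorem}

\begin{pf}
Let $(S,X,T)$ be feasible for $\PR$ but not for $\PP$. For $u\in\mathbb{R}^n$ with $0\leq u\leq yS$, the point
\[
S'=S-u/y,\qquad X'=X+u,\qquad T'=T+Au
\]
satisfies (\ref{sub})--(\ref{pos}). The set of such $u$ for which it also satisfies (\ref{ineq}) is compact and contains $0$. Fix a $u$ in this set that maximizes $\sum_i u_i$.

We claim that $T'_i=r(S'_i,X'_i)$ in every tank $i$.
\begin{itemize}
\item If $S'_i=0$, then every term on the right side of row $i$ of (\ref{sub}) is nonnegative. Hence $T'_i\geq0=r(0,X'_i)$, and (\ref{ineq}) binds.
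\item If $S'_i>0$ and $T'_i<r(S'_i,X'_i)$, then we could increase $u_i$ slightly. In tank $i$, (\ref{ineq}) would still hold by continuity. In any other tank $j$, the concentrations would not change, and $T'_j$ would not rise because $A_{ji}\leq0$. This contradicts the choice of $u$.
\end{itemize}

Thus $(S',X',T')$ is feasible for $\PP$, and so $u\neq0$ and $T'\geq0$. Let $c=A^{\top}\nabla\F(T')$. By concavity,
\[
\F(T')-\F(T)\geq\nabla\F(T')^{\top}(T'-T)=c^{\top}u.
\]
In case (b), $c^{\top}u>0$ because $c>0$. In case (a), $c$ is nonnegative and nonzero, so it suffices to show that $u>0$. If this fails, irreducibility gives tanks $i$ and $j$ with $u_i=0<u_j$ and $A_{ij}<0$. Then $(Au)_i<0$, and
\[
T'_i<T_i\leq r(S_i,X_i)=r(S'_i,X'_i),
\]
contrary to the claim.\qed
\end{pf}

Let us compare the hypotheses with those of~\cite{TR}. The conditions on $\F$ are the same. There, case (a) requires $M$ to be irreducible, which makes $A$ irreducible. The gradostat must also be outflow connected and, in case (b), fully fed; we need neither property. Finally, the kinetics have the form $r(s,x)=\mu(s,x)x$ with $\mu>0$ for $s,x>0$. They must be concave and differentiable, with
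\begin{equation}
\frac{1}{y}\frac{\partial r(s,x)}{\partial s}-\frac{\partial r(s,x)}{\partial x}\geq0\label{der}
\end{equation}
for all $s,x\geq0$. Such kinetics are continuous and nonnegative. By (\ref{der}), $t\mapsto r(t/y,x-t)$ is nondecreasing on $[0,x]$, so $r(0,x)\leq r(x/y,0)=0$. Assumption~\ref{kin} therefore holds, and Theorem~1 of~\cite{TR} follows.

The same calculation gives $r(s,x)\leq r(s+x/y,0)$, so positive kinetics that vanish at $x=0$ cannot in fact satisfy (\ref{der}) everywhere. When the theorem is applied in~\cite{TR}, either (\ref{der}) is expected only near the optimum, or $r$ does not depend on $x$. Theorem~\ref{main} covers these applications because it uses neither (\ref{der}) nor $r(s,0)=0$.

Even the condition $r(0,x)=0$ can be dropped for an optimal solution with $S>0$, a property that the proof in~\cite{TR} asserts of every feasible point. Without this condition, the two bullets above still show that $T'\geq0$ and that (\ref{ineq}) binds wherever $S'_i>0$. If $S>0$, this includes every tank with $u_i=0$, and the rest of the proof uses the claim only in those tanks. Hence a slack point with $S>0$ cannot be optimal for $\PR$.

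Total biogas production is the subject of Corollary~1 of~\cite{TR}, which now takes the following form.

\begin{corollary}\label{cor}
Let Assumption~\ref{kin} hold and let $\F(T)=\sum_{i\in\mathcal{N}}V_{ii}T_i$. Then $\PR$ is exact if $A$ is irreducible and $Q^{\mathrm{out}}\neq0$, or if $Q^{\mathrm{out}}>0$.
\end{corollary}
\begin{pf}
With $\mathbf{1}$ the vector of ones, $A^{\top}\nabla\F(T)=-\left(M^{\top}+L\right)\mathbf{1}=Q^{\mathrm{out}}$.\qed
\end{pf}

\section{Growth rates}\label{growth}

Below, $\mu^{\max}$ and $K$ are positive constants.

\subsection{Contois growth}
Here $r(s,x)=\mu^{\max}sx/(Kx+s)$, with $r(0,0)=0$. The bound $0\leq r(s,x)\leq\mu^{\max}x$ gives continuity at the origin, so Assumption~\ref{kin} holds. Under (a) or (b), the second-order cone program for Contois growth in~\cite{TR} is therefore exact for all values of $\mu^{\max}$, $K$, and $y$.

\subsection{Monod growth}
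The kinetics $r(s,x)=\mu^{\max}sx/(K+s)$ also satisfy Assumption~\ref{kin}. In this case $\PR$ is not posed as a convex program, and Theorem~\ref{main} concerns its global optima.

The constant biomass model of~\cite{TR} omits (\ref{bio}) and uses the kinetics $\mu^{\max}S_iX^{\mathrm{c}}_i/(K+S_i)$ in tank $i$, for a fixed $X^{\mathrm{c}}\geq0$. Our proof applies verbatim with $X'=X=X^{\mathrm{c}}$.

\section{Extensions}\label{ext}

The improved point is feasible for $\PP$ and has $S'\leq S$ and $X'\geq X$. Theorem~\ref{main} therefore remains true after each of the following changes.
\begin{itemize}
\item We add to $\PR$ any constraints that all feasible points of $\PP$ satisfy. Examples are $T\geq0$ and valid underestimators of the kinetics.
\item We add to both problems upper bounds on $S$ or lower bounds on $X$. An example is the effluent limit $Q_i^{\mathrm{out}}S_i\leq\check S_i$.
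\item As in~\cite{TR}, we let the flows, diffusions, and inflow concentrations be variables. The proof holds them fixed, so it improves any slack point at which (a) or (b) is satisfied.
\end{itemize}

\section{Examples}\label{examples}

Both examples have one tank, with $V=Q^{\mathrm{in}}=Q^{\mathrm{out}}=X^{\mathrm{in}}=y=1$ and $\F(T)=T$. The balances reduce to $S=S^{\mathrm{in}}-T$ and $X=1+T$.

First take Contois growth with $\mu^{\max}=K=1$, and let $S^{\mathrm{in}}=8$. Constraint (\ref{ineq}) reads $9T\leq(8-T)(1+T)$, or $(T-2)(T+4)\leq0$. The optimum is $(S,X,T)=(6,3,2)$, where the constraint binds, as Corollary~\ref{cor} predicts. The left side of (\ref{der}) equals $-1/3$ at this point, so the original derivative condition fails even at the optimum.

Next take $r\equiv2$ and $S^{\mathrm{in}}=1$. These kinetics are positive and concave, and they satisfy (\ref{der}), but $r(0,x)\neq0$. The optimum of $\PR$ is $(S,X,T)=(0,2,1)$, where (\ref{ineq}) is slack. Some condition that excludes growth in a tank without substrate is thus unavoidable.

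\section{Conclusions}

We have derived the exactness of the relaxed gradostat from a single property: converting more substrate to biomass in one tank can only loosen the growth constraints of the others. This removes the need for multipliers, along with the conditions on the kinetics that were used to control them. The proof relies on there being one reaction per tank, and we make no claim about the models with several reactions in~\cite{TRD}.

\begin{thebibliography}{9}

\bibitem{TR}
J.~A. Taylor, A.~Rapaport, Second-order cone optimization of the gradostat, Computers \& Chemical Engineering 151 (2021) 107347. arXiv:2102.01975.

\bibitem{TRD}
J.~A. Taylor, A.~Rapaport, D.~Dochain, Convex optimization of bioprocesses, IEEE Transactions on Automatic Control 67~(9) (2022) 4932--4938. arXiv:2107.01843.

\bibitem{CV}
R.~W. Cottle, A.~F. Veinott, Jr., Polyhedral sets having a least element, Mathematical Programming 3 (1972) 238--249.

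\bibitem{Tamir}
A.~Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, Mathematical Programming 7 (1974) 17--31.

\bibitem{CLL}
L.~Consolini, M.~Laurini, M.~Locatelli, Graph-based algorithms for the efficient solution of a class of optimization problems (2018). arXiv:1809.01970.

\bibitem{GLTL}
L.~Gan, N.~Li, U.~Topcu, S.~H. Low, Exact convex relaxation of optimal power flow in radial networks, IEEE Transactions on Automatic Control 60~(1) (2015) 72--87. arXiv:1311.7170.

\bibitem{SW}
H.~L. Smith, P.~Waltman, The Theory of the Chemostat: Dynamics of Microbial Competition, Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
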